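\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\bO}{\mathbf O}
\newcommand{\D}{\mathsf D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bP}{\overline P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp alignment of eigenfunction gradients]{Sharp Alignment of Neumann Eigenfunction Gradients with the Tangent Bundle in Thin Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tangent spaces of a noisy data manifold can be estimated from gradients of Laplacian eigenvectors. Kohli, Robertson, Mishne and Cloninger support this method, LEGO, by showing that a Neumann eigenfunction with eigenvalue $\lambda$ on a tube of radius $h$ has normalized vertical energy $O(h^2\lambda)$. We prove the optimal bounds: $O(h^6\lambda^2)$ for closed manifolds and $O(h^5\lambda^{3/2})$ for manifolds with boundary. They hold in every dimension and codimension, uniformly up to any fixed fraction of the first cross-sectional eigenvalue. We then answer the open problem of the same authors on principal angles, up to constants, for thin tubes around closed manifolds. The gradients of the first $m$ eigenfunctions recover the tangent space at every point of the tube within an angle $O(h^2)$, uniformly for $m_0\le m\le ch^{-d}$, where $d$ is the dimension. In every dimension there are manifolds on which no choice of $m$ does better. The worst angle tends to $\pi/2$ as $h^2\lambda_m\to\infty$.
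\end{abstract}

\maketitle

\section{Introduction}
Many algorithms in manifold learning begin by estimating tangent spaces, and noise in the normal directions makes this step difficult. The LEGO algorithm of Kohli, Robertson, Mishne and Cloninger~\cite{KRMC} uses global information for it. At each point, it takes the leading singular directions of the gradients of the first $m$ Laplacian eigenvectors. Its continuum model is the Neumann Laplacian on the tube of radius $h$ around a submanifold $B\subset\R^{d+k}$ of dimension $d$.

The main theorem of that paper \cite[Theorem~3.4]{KRMC} compares an eigenvalue $\lambda$ with the horizontal and vertical energies of its eigenfunction $\phi$. For the normalized vertical energy it gives
\begin{equation}\label{eq:old}
\E_B^\perp(\phi)\le\theta,\qquad \theta:=h^2\lambda/C_k,
\end{equation}
where $C_k$ is the first positive Neumann eigenvalue of the unit ball in $\R^k$. This energy is measured after the cross-sections are stretched to a fixed size. In Euclidean units, \eqref{eq:old} says that the normal component of the gradient satisfies $\|\nabla^\perp\phi\|\le\|\nabla\phi\|$, so it does not force that component to be small. It is also an integrated bound, whereas LEGO needs the gradients to span the tangent space at each point. The authors ask in \cite[Section~2.1]{KRMC} whether some $m$ makes all principal angles small throughout the tube, what the least achievable angle $\delta^*$ is, and which $m$ achieves it.

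The closest other work is that of Kokot, Murad and Meil\u a~\cite{KMM}. Using the Sasaki metric, they show that eigenpairs of the tube reflect the geometry of $B$ up to a threshold of order $h^{-2}$. We also compare with this metric. Thin-domain asymptotics for a fixed eigenvalue index are classical~\cite{Sch,Gri}, and correctors of the kind used below are a standard tool there. Dai, Sun and Zhang~\cite{DSZ} recently obtained smooth transverse asymptotics for the first nonconstant Neumann eigenfunction on certain tubes around closed curves. They estimate tangential derivatives first and then use regularity on the cross-sections, as does our Lemma~\ref{lem:apriori}. Adiabatic theory gives effective operators and eigenfunction approximations for Dirichlet conditions or closed fibers~\cite{HLT,LT,Lam}. Eigenfunction embeddings~\cite{BBG,JMS} give spanning results on a fixed manifold, without separating the two kinds of directions in a tube. To our knowledge, none of these works gives the sharp normal gradient bounds, uniform in the eigenvalue, or the angle bounds proved here.

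\subsection{Our contributions}
Fix $\theta_0<1$ and consider eigenvalues with $\theta\le\theta_0$.

$\bullet$\ Optimal vertical energy: We replace the right side of \eqref{eq:old} by
\[
O(h^2\theta^{2})\ \text{ if $B$ is closed},\qquad O(h^2\theta^{3/2})\ \text{ if $B$ has a boundary},
\]
and show that both orders are attained (Theorems~\ref{thm:sharp} and~\ref{thm:point}). For a fixed eigenvalue index, the order $h^2$ in \eqref{eq:old} thus becomes $h^6$ or $h^5$. We also prove a bound of order $h^2\theta$ with an explicit constant that involves only $d$, $\theta$ and the largest principal curvature (Theorem~\ref{thm:explicit}).

$\bullet$\ Optimal principal angles: For closed $B$, every $m\ge m_0$ in this spectral range gives angles $O(h^2)$ everywhere, including on the boundary of the tube (Theorem~\ref{thm:angle}). This is stronger than the bounds for single eigenfunctions suggest, since a single gradient can tilt by order $h$ when $\theta\asymp1$. For every closed hypersurface other than a round sphere, no $m\ge m_0$ gives a better order (Theorem~\ref{thm:lower}). Consequently $\delta^*=O(h^2)$, this order is optimal, and the best $m$ is $O(h^{-d})$ (Corollary~\ref{cor:open}).

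Our results concern the continuum Neumann problem; we do not treat sampling error. The angle results assume that $B$ is closed and $h$ is small. They determine the worst-case order of $\delta^*$ and a range of $m$ achieving it, but not the exact minimizer.

\subsection{Organization}
Section~\ref{sec:energy} states the energy bounds and Section~\ref{sec:angles} the angle bounds. Appendices~\ref{app:A} and~\ref{app:B} contain the proofs.

\section{Eigenfunctions below the cross-sectional threshold have nearly horizontal gradients}\label{sec:energy}

\subsection{Preliminaries}
Let $B\subset\R^{d+k}$, with $d,k\ge1$, be a smooth compact connected embedded submanifold of dimension $d$, possibly with boundary. Write $\Pi$ for its second fundamental form, $H=\operatorname{tr}\Pi$, and $\nabla^N$ for the normal connection. Define $S_y$ by $\ip{S_yX}{Y}=\ip{\Pi(X,Y)}{y}$, and let $\kappa^*=\max_{|y|=1}\|S_y\|$. Put
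\[
\M=\{(x,y):x\in B,\ y\in N_xB,\ |y|\le1\}.
\]
For $h$ less than the reach of $B$, we have $h\kappa^*<1$, and $(x,y)\mapsto x+hy$ identifies $\M$ with the closed tube $\mathcal T^h$. In the notation of \cite{KRMC}, $h=\varepsilon\mathrm r$.

Let $\nabla^Hf\in T_xB$ be the gradient in $x$ taken with $y$ parallel for $\nabla^N$. Let $\dv^H$ be the corresponding divergence, and $\Delta_H=\dv^H\nabla^H$. Along a curve with $y$ parallel, $x+hy$ has velocity $(I-hS_y)\dot x$. So the components of the Euclidean gradient in $T_xB$ and $N_xB$ are
\begin{equation}\label{eq:grad}
\nabla^\top f=(I-hS_y)^{-1}\nabla^Hf,\qquad \nabla^\perp f=h^{-1}\nabla_yf,
\end{equation}
and Euclidean volume is a constant multiple of $J\,dx\,dy$, where $J=\det(I-hS_y)$; compare \cite{HLT,KRMC}. We normalize $dy$ to have mass one on each fiber, and set
\[
\|f\|^2=\int_\M|f|^2J\,dx\,dy,\qquad \|f\|_0^2=\int_\M|f|^2\,dx\,dy,\qquad Pf=\int f\,dy,\qquad \bP=1-P.
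\]
Functions on $B$ are also regarded as functions on $\M$.

Let $0=\lambda_1<\lambda_2\le\cdots$ be the Neumann eigenvalues of the tube, with real eigenfunctions $\phi_i$ orthonormal for $\|\cdot\|$. Let $\lambda_{B_i}$ be the Neumann eigenvalues of $B$. For $\|\phi\|=1$, the normalized energies of \cite{KRMC} are
\[
\E_B^\perp(\phi)=\frac{h^2}{C_k}\|\nabla^\perp\phi\|^2,\qquad \E_B(\phi)=\frac{1}{\lambda_{B_2}}\|\nabla_x\phi\|^2 .
\]
Here $\nabla_x$ keeps fixed the coordinates of $y$ in a local orthonormal normal frame. We fix finitely many such frames, smooth on compact sets covering $B$, and a subordinate partition of $B$.

Throughout, $\theta_0\in(0,1)$ is fixed. The positive constants $c,C,m_0$, and the meaning of ``small $h$'', depend only on $B$ and $\theta_0$ unless another parameter has been fixed.

\subsection{Our results}
The first bound holds for every $h$ less than the reach.

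\begin{theorem}\label{thm:explicit}
Let $\phi$ be a Neumann eigenfunction on $\mathcal T^h$ with $\|\phi\|=1$ and eigenvalue $\lambda$. If $\theta=h^2\lambda/C_k<1$, then
\[
\E_B^\perp(\phi)\le\left(\frac{(1-h\kappa^*)^{-d}-1}{1-\sqrt\theta}\right)^2\theta .
\]
If $\theta\le\theta_0$ and $h$ is small, then also $|\lambda-\lambda_{B_2}\E_B(\phi)|\le Ch^2\lambda$.
\end{theorem}

The condition $\theta<1$ cannot be relaxed: on a straight strip, $\sin(\pi y/2)$ gives $\E_B^\perp=\theta=1$. For $\theta\le\theta_0$ and small $h$, the theorem gives $\|\nabla^\perp\phi\|^2\le Ch^2\lambda$. This is the continuum form of the scaling postulated in \cite[Assumption~3.8]{KRMC}, with the strongest exponent considered there.

The optimal order depends on the boundary. Let $\nu$ be the outward unit conormal of $\partial B$. Let $\kappa_\partial$ be the maximum of $|\Pi(X,\nu)|$ over unit vectors $X$ tangent to $\partial B$, with $\kappa_\partial=0$ if $B$ is closed or $d=1$.

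\begin{theorem}\label{thm:sharp}
For small $h$, every normalized Neumann eigenfunction with $\theta\le\theta_0$ satisfies
\[
\E_B^\perp(\phi)\le C\big(h^6\lambda^2+\kappa_\partial^2\,h^5\lambda^{3/2}\big).
\]
Conversely, fix $i\ge2$. Suppose that $\Pi(\nabla v,\nu)\not\equiv0$ on $\partial B$ for every nonzero Neumann eigenfunction $v$ of $B$ with eigenvalue $\lambda_{B_i}$. Then $\E_B^\perp(\phi_i)\ge ch^5$ for small $h$.
\end{theorem}

For example, embed the flat unit disc by $(x_1,x_2)\mapsto(\cos x_1,\sin x_1,x_2)$. In polar coordinates, $|\Pi(\nabla v,\nu)|=|\partial_\vartheta v\,\sin\vartheta\cos\vartheta|$ on the boundary, so the hypothesis holds for $i=2$.

For closed $B$ we can identify the normal gradient pointwise. For $v\in C^\infty(B)$ and an orthonormal tangent frame $(e_a)$, put
\[
\Q v=2\sum_{a,b}\nabla^2v(e_a,e_b)\,\Pi(e_a,e_b)+\nabla^N_{\nabla v}H,\qquad q(y)=\frac{(3-|y|^2)\,y}{2(k+2)}.
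\]
Thus $\Q v$ is a normal vector field. The map $q$ has mean zero, solves $-\Delta_yq=y$ with Neumann conditions, and has a symmetric Jacobian matrix $Dq$.

\begin{theorem}\label{thm:point}
Let $B$ be closed, $h$ small, $m\ge2$ and $h^2\lambda_m\le\theta_0C_k$. Put $u_i=P\phi_i$. Then, at every point of the tube,
\begin{equation}\label{eq:point}
\sum_{i\le m}\big|\nabla^\perp\phi_i(x,y)-h^2Dq(y)\,\Q u_i(x)\big|^2\le Ch^6\lambda_m^{2+d/2}.
\end{equation}
If also $m\ge m_0$, then $\frac1m\sum_{i\le m}\E_B^\perp(\phi_i)\ge ch^6\lambda_m^2$.
\end{theorem}

So the order $h^6\lambda^2$ is attained on every closed manifold, throughout the spectral range.

\section{Accuracy of tangent spaces estimated from eigenfunction gradients}\label{sec:angles}
In this section $B$ is closed. For $z=x+hy$, let
\[
\G_m(z)=\sum_{i\le m}\nabla\phi_i(z)\nabla\phi_i(z)^T,
\]
with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. The continuum LEGO estimate of the horizontal space $T_xB$ is the span of the top $d$ eigenvectors of $\G_m(z)$. Let $\delta(m,h)$ be the supremum over $z$ of the largest principal angle between these two spaces, and let $\delta^*(h)=\inf_{m>d}\delta(m,h)$. All statements hold for any choice of eigenbasis and any way of breaking ties.

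\begin{theorem}\label{thm:angle}
If $h$ is small, $m\ge m_0$ and $h^2\lambda_m\le\theta_0C_k$, then
\[
\delta(m,h)\le Ch^2\qquad\text{and}\qquad \sup_z\frac{\sigma_{d+1}(z)}{\sigma_d(z)}\le Ch^2\sqrt{\lambda_m}.
\]
In particular, these bounds hold for $m_0\le m\le ch^{-d}$.
\end{theorem}

No gap between $\lambda_m$ and $\lambda_{m+1}$ is needed. The second bound shows that the singular values also reveal the dimension $d$. Far above the threshold, reflection at the boundary of the tube makes a normal direction dominant.

\begin{theorem}\label{thm:fail}
Let $h_0$ be small. For each $\eta>0$ there is $\tau$ such that $\delta(m,h)\ge\pi/2-\eta$ whenever $h\le h_0$ and $h\sqrt{\lambda_m}\ge\tau$.
\end{theorem}

Variation of the mean curvature produces a bias of order $h^2$, which additional eigenfunctions do not remove.

\begin{theorem}\label{thm:lower}
The following hold for small $h$.
\begin{enumerate}
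\item[(i)] If $\nabla^NH\not\equiv0$, then $\delta(m,h)\ge ch^2$ for $m_0\le m\le ch^{-d}$.
\item[(ii)] If $k=1$ and $B$ is not a round sphere, then $\delta(m,h)\ge ch^2$ for all $m\ge m_0$.
\item[(iii)] For every $d$ there are closed hypersurfaces with $\delta(m,h)\ge ch^2$ for all $m>d$. Every closed plane curve whose curvature vanishes somewhere is an example.
\end{enumerate}
\end{theorem}

These results give the following answer to the open problem of \cite{KRMC}.

\begin{corollary}\label{cor:open}
For closed $B$ and small $h$, we have $\delta^*(h)\le Ch^2$. The infimum is attained, and every minimizer satisfies $m^*\le Ch^{-d}$. For the manifolds of Theorem~\ref{thm:lower}(iii), $\delta^*(h)\asymp h^2$, and every $m\in[m_0,ch^{-d}]$ is optimal up to a constant factor.
\end{corollary}

\appendix

\section{Proofs from Section~\ref{sec:energy}}\label{app:A}
Put $A=(I-hS_y)^{-2}$ and $\gamma=(1-h\kappa^*)^{-d}$. Unmarked integrals are over $\M$ with respect to $dx\,dy$. The Dirichlet form of the tube is
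\[
\fa(f,g)=\int\big(\ip{A\nabla^Hf}{\nabla^Hg}+h^{-2}\ip{\nabla_yf}{\nabla_yg}\big)J.
\]
Let $\fa_0$ be the Sasaki form, obtained by replacing $A$ with $I$ and $J$ with $1$. Parallel transport is an isometry of the fibers, so $\nabla Pf=P\nabla^Hf$. Hence the ranges of $P$ and $\bP$ are orthogonal for both $\fa_0$ and $\ip\cdot\cdot_0$. The Poincar\'e inequality on the fibers gives
\begin{equation}\label{eq:poinc}
C_k\|\bP f\|_0^2\le\|\nabla_yf\|_0^2\le h^2\fa_0(\bP f,\bP f).
\end{equation}
The number $J$ and each eigenvalue of $JA$ are products of $d$ factors $(1-s)^{\pm1}$ with $|s|\le h\kappa^*$. They therefore lie in $[\gamma^{-1},\gamma]$, and the min--max principle gives
\begin{equation}\label{eq:minmax}
\gamma^{-2}\min\{\lambda_{B_m},C_kh^{-2}\}\le\lambda_m\le\gamma^2\lambda_{B_m}.
\end{equation}
In particular, for small $h$, positive eigenvalues are at least $c$, and $\lambda_m\le Cm^{2/d}$. The eigenvalue equation can be written as
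\begin{equation}\label{eq:weak}
\fa_0(\phi,g)-\lambda\ip\phi g_0=-\ell(\phi,g)\quad(g\in H^1),\qquad \ell(f,g):=(\fa-\fa_0)(f,g)-\lambda\int(J-1)fg.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $u=P\phi$, $w=\bP\phi$ and $N^2=\fa_0(w,w)$. By \eqref{eq:poinc}, $\lambda\|w\|_0^2\le\theta N^2$. For $t\in[\gamma^{-1},\gamma]$ we have $|t-1|\le(\gamma^{1/2}-\gamma^{-1/2})\sqrt t$. Take $g=w$ in \eqref{eq:weak} and apply Cauchy--Schwarz, using $\fa(\phi,\phi)=\lambda$:
\[
(1-\theta)N^2\le(\gamma^{1/2}-\gamma^{-1/2})\big(\sqrt\lambda\,N+\lambda\|w\|_0\big)\le(\gamma^{1/2}-\gamma^{-1/2})(1+\sqrt\theta)\sqrt\lambda\,N.
\]
Thus $\|\nabla^\perp\phi\|\le\gamma^{1/2}N\le(\gamma-1)\sqrt\lambda/(1-\sqrt\theta)$, which is the first claim.

For the second, we now have $N\le Ch\sqrt\lambda$. Both $\nabla^Hw$ and $\nabla_xw=\nabla^Hw+O(|\nabla_yw|)$ have fiber mean zero and norm $O(h\sqrt\lambda)$. Both $J-1$ and $JA-I$ are $O(h)$, with fiber mean $O(h^2)$. Expanding $\phi=u+w$ shows that $\fa(\phi,\phi)$ and $\|\nabla_x\phi\|^2$ each equal $\|\nabla u\|_0^2+O(h^2\lambda)$.
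\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may assume $\lambda\ge c$. Keep $u$ and $w$ as above, and put $[g]^2=\fa_0(g,g)+\lambda\|g\|_0^2$. Then
\[
|\ell(f,g)|\le Ch[f][g],\qquad [\phi]\le C\sqrt\lambda,\qquad [w]\le Ch\sqrt\lambda.
\]
Let $v$ be the projection of $u$ onto the Neumann eigenfunctions of $B$ with eigenvalue at most $2\lambda$. For $g=u-v$, the left side of \eqref{eq:weak} is at least $[g]^2/3$. Hence $[u-v]\le Ch\sqrt\lambda$, and so
\begin{equation}\label{eq:phiv}
[\phi-v]\le Ch\sqrt\lambda.
\end{equation}
Elliptic regularity and the trace inequality on $B$ give $\|v\|_{H^2}\le C\lambda$ and $\|\nabla v\|_{L^2(\partial B)}\le C\lambda^{3/4}$.

Suppose $Pg=0$. Then $\|g\|_0\le Ch[g]$. The divergence theorem, applied to $P(g^2)$ times an extension of $\nu$, gives
\begin{equation}\label{eq:trace}
\int_{\partial B}P(g^2)\le C\|g\|_0\big(\|g\|_0+\|\nabla^Hg\|_0\big)\le Ch[g]^2.
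\end{equation}
Horizontal integration by parts gives
\[
\ell(v,g)=\int_{\partial B}P\big(g\ip{(JA-I)\nabla v}{\nu}\big)-\int g\,\big(\dv^H((JA-I)\nabla v)+\lambda(J-1)v\big).
\]
The last integral is at most $Ch\lambda\|g\|_0\le Ch^2\lambda[g]$ in absolute value. In the first, $JA-I=h(2S_y-\ip HyI)+O(h^2)$ and $\partial_\nu v=0$. Combining this with \eqref{eq:weak}--\eqref{eq:trace},
\begin{equation}\label{eq:bdry}
\fa_0(w,g)-\lambda\ip wg_0=-2h\int_{\partial B}P\big(g\ip y{\Pi(\nabla v,\nu)}\big)+O(h^2\lambda[g]).
\end{equation}
For $g=w$ the left side is at least $\frac12(1-\theta_0)[w]^2$. So \eqref{eq:trace} yields $[w]\le C(h^2\lambda+\kappa_\partial h^{3/2}\lambda^{3/4})$, which proves the upper bound.

For the lower bound, let $\phi=\phi_i$ and take any sequence $h\to0$. The functions $v$ lie in a fixed finite-dimensional space. By \eqref{eq:minmax}--\eqref{eq:phiv}, a subsequence converges smoothly to a normalized eigenfunction $v_0$ with eigenvalue $\lambda_{B_i}$. Extend $\zeta=\Pi(\nabla v_0,\nu)$ from $\partial B$ to a collar by parallel transport along the inward normal geodesics. Let $t=\operatorname{dist}_B(x,\partial B)$, let $\chi$ be a compactly supported cutoff equal to $1$ near $0$, and put $g=h\chi(t/h)\ip y\zeta$. Then $Pg=0$, $\ip{\nabla^Hg}\nu=0$ on $\partial B$, and
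\[
[g]\le Ch^{1/2},\qquad \|\Delta_Hg\|_0\le Ch^{-1/2}.
\]
Integrate the horizontal term on the left of \eqref{eq:bdry} by parts, and use $\|w\|_0\le Ch\|\nabla^\perp\phi\|$. This bounds the left side by $Ch^{1/2}\|\nabla^\perp\phi\|$. The right side is $-\frac{2h^2}{k+2}\big(\|\zeta\|^2_{L^2(\partial B)}+o(1)\big)$. Since the sequence was arbitrary, $\liminf_{h\to0}h^{-3/2}\|\nabla^\perp\phi_i\|>0$.
\end{proof}

From now on $B$ is closed. Call a smooth function on $\M$ \emph{Neumann} if $y\cdot\nabla_yf=0$ at $|y|=1$. The nonnegative Laplacian of the tube is $L=L_0+K$, where $K=K_V+K_H$ and
\[
L_0=-\Delta_H-h^{-2}\Delta_y,\qquad K_V=-h^{-2}\ip{\nabla_y\log J}{\nabla_y},\qquad K_H=\Delta_H-J^{-1}\dv^H(JA\nabla^H).
\]
The operators $hK_V$ and $h^{-1}K_H$ have coefficients that are smooth in $(h,x,y)$ up to $h=0$. The Codazzi equation gives $\ip{\dv^HS_y}X=\ip{\nabla^N_XH}y$. Since $A=I+2hS_y+O(h^2)$ and $J=1-h\ip Hy+O(h^2)$, it follows that
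\begin{equation}\label{eq:Kv}
Kv=-h\ip y{\Q v}+h^2K'v\qquad(v\in C^\infty(B)),
\end{equation}
where $K'$ is a horizontal operator of order two with smooth coefficients. Define the corrector $Wv=h^3\ip{q(y)}{\Q v}$. It is Neumann and has fiber mean zero. If $\Delta^N$ is the connection Laplacian of the normal bundle, then
\begin{equation}\label{eq:W}
(L_0W+W\Delta_B)v=h\ip y{\Q v}+h^3\ip{q(y)}{(\Q\Delta_B-\Delta^N\Q)v}.
\end{equation}
The operator $\Q\Delta_B-\Delta^N\Q$ has order at most three, because its fourth-order symbol vanishes. This cancellation makes the expansion below uniform in the eigenvalue.

We estimate whole spectral subspaces at once. Let
\[
V_m=\operatorname{span}\{\phi_1,\dots,\phi_m\},\qquad \omega=\max\{1,\sqrt{\lambda_m}\},
\]
and assume $h\omega\le\tau$ for a fixed $\tau$. Consider the horizontal lifts of vector fields on $B$, and the fields $\ip{R(x)y}{\nabla_y}$ with $R(x)$ skew-symmetric. Choose a finite set $\mathcal Z$ of these fields that generates all of them over $C^\infty(B)$. In an orthonormal normal frame, each is a vector field in $x$ plus an infinitesimal rotation in $y$. So each commutes with $P$, $\Delta_y$ and $y\cdot\nabla_y$, and its bracket with a vertical field is vertical. Define
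\[
\|f\|_{s,t}=\sum_{l\le s}\ \sum_{j\le t}\ \sum_{Z_1,\dots,Z_l\in\mathcal Z}\omega^{-l}\|\nabla_y^jZ_1\cdots Z_lf\|_0 .
\]
Regularity for the Neumann problem on the unit ball, and the form of $K$, give
\begin{gather}
\|\bP f\|_{s,t+2}\le C\|\Delta_yf\|_{s,t}\qquad(f\text{ Neumann}),\label{eq:fiber}\\
\|K_Hf\|_{s,t}\le Ch\omega^2\|f\|_{s+2,t},\qquad \|K_Vf\|_{s,t}\le Ch^{-1}\|\bP f\|_{s,t+1}.\label{eq:Kbound}
\end{gather}

For a linear map $F:V_m\to C^\infty(\M)$, write $F=\bO(a)$ if, for each $s$ and $t$,
\[
\|Ff\|_{s,t}\le C_{s,t}\,a\|f\|\qquad\text{for all } f\in V_m,\ h\le h_{s,t},
\]
with $C_{s,t}$ and $h_{s,t}$ independent of $m$. Each of our theorems uses only finitely many pairs $(s,t)$. If $F=\bO(a)$, then $ZF=\bO(a\omega)$, $FL=\bO(a\omega^2)$ and $KF=\bO(a/h)$. Moreover, at every point,
\begin{equation}\label{eq:sob}
\sum_{i\le m}|\nabla_y^jZ_1\cdots Z_lF\phi_i|^2\le Ca^2\omega^{2l+d}.
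\end{equation}
Indeed, in a local trivialization the fields $\partial_{x^a}$ are combinations of fields in $\mathcal Z$. Sobolev's inequality in the variables $(\omega x,y)$ bounds $|\nabla_y^jZ_1\cdots Z_lFf|$ by $Ca\omega^{l+d/2}\|f\|$. Duality in $V_m$ then gives \eqref{eq:sob}.

Let $\Delta_S=\sum_{\alpha<\beta}(y_\alpha\partial_\beta-y_\beta\partial_\alpha)^2$ and $\D=1-\omega^{-2}(\Delta_H+\Delta_S)$. In polar coordinates on the fibers, $\Delta_H+\Delta_S$ and the fields in $\mathcal Z$ act on the unit normal sphere bundle, independently of $|y|$. On this closed manifold the operator is elliptic and nonpositive, and the fields span the tangent spaces. Hence, uniformly in $\omega\ge1$,
\begin{equation}\label{eq:equiv}
|f|_s:=\|\D^sf\|_0\asymp\|f\|_{2s,0}.
\end{equation}

\begin{lemma}\label{lem:apriori}
If $h\omega\le\tau$, then $\Id=\bO(1)$ and $\bP=\bO(h^2\omega^2)$ on $V_m$. Moreover, $m\le C\omega^d$ and $\|\G_m(z)\|\le C(\omega^{d+2}+h^2\omega^{d+4})\le C\omega^{d+2}$.
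\end{lemma}

\begin{proof}
The operators $-\Delta_H$, $-\Delta_S$ and $-\Delta_y$ have a joint orthonormal basis of smooth Neumann eigenfunctions (compare \cite{BB}). To see this, note that each joint eigenspace of the last two on the ball is finite-dimensional and $O(k)$-invariant. It defines a vector bundle over $B$, on which $\Delta_H$ acts as the connection Laplacian. In this basis $0\le-\Delta_S\le-\Delta_y$ and $0\le-\Delta_H$. So for $h\le1$ and Neumann $f$,
\[
\omega^2|f|_{s+1}+h^{-2}|\Delta_yf|_s\le C\big(|L_0f|_s+\omega^2|f|_s\big).
\]
By \eqref{eq:fiber}, \eqref{eq:Kbound} and \eqref{eq:equiv}, $|Kf|_s$ is at most $Ch$ times the left side. For small $h$ we may thus replace $L_0$ by $L$. Since $L$ preserves $V_m$ and has norm at most $\omega^2$ there, induction on $s$ gives $|f|_s\le C\|f\|$ on $V_m$.

Next, $-\Delta_yf=h^2(Lf+\Delta_Hf-Kf)$ gives
\[
\|\bP f\|_{s,t+2}\le Ch^2\big(\|Lf\|_{s,t}+\omega^2\|f\|_{s+2,t}\big)+Ch\|\bP f\|_{s,t+1}.
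\]
Absorb the last term and induct on $t$, using $\|Pf\|_{s,t}\le\|f\|_{s,0}$. This proves the first two claims. The others follow from \eqref{eq:grad} and \eqref{eq:sob}.
\end{proof}

We will use an elementary inequality of Davis and Kahan~\cite{DK}. Let $A_1\ge\alpha$ be self-adjoint, let $A_2$ act on a finite-dimensional Hilbert space with $\|A_2\|\le\beta<\alpha$, and let $X$ map that space into the domain of $A_1$. Since $\|A_1X\|\ge\alpha\|X\|$,
\begin{equation}\label{eq:DK}
(\alpha-\beta)\|X\|\le\|A_1X-XA_2\|.
\end{equation}
For $\mu>0$, let $\bP_\mu$ be the fiberwise spectral projection of the Neumann operator $-\Delta_y$ onto $[\mu,\infty)$. In particular $\bP_{C_k}=\bP$.

\begin{lemma}\label{lem:gap}
Fix $\mu>0$ and let $h^2\omega^2\le\theta_0\mu$. Suppose $F$ maps $V_m$ to Neumann functions in the range of $\bP_\mu$. If $R:=L_0F-FL=\bO(a)$, then $F=\bO(h^2a)$.
\end{lemma}

\begin{proof}
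On that range $L_0\ge\mu h^{-2}$, and $L_0$ commutes with $\D$. So \eqref{eq:DK} with $X=\D^sF$ gives $|Ff|_s\le Ch^2a\|f\|$. Now induct on $t$, using \eqref{eq:fiber}, $F=\bP F$ and $-\Delta_yF=h^2(R+FL+\Delta_HF)$.
\end{proof}

\begin{lemma}\label{lem:exp}
If $h^2\omega^2\le\theta_0C_k$, then on $V_m$,
\[
\bP=\bO(h^3\omega^2),\qquad -\Delta_BP-PL=\bO(h^2\omega^2),\qquad \bP-WP=\bO(h^4\omega^2).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:apriori} and \eqref{eq:Kbound} give $K=\bO(h\omega^2)$. Since $L_0\bP-\bP L=-\bP K$, Lemma~\ref{lem:gap} proves the first claim. It follows that $K\bP=\bO(h^2\omega^2)$, so by \eqref{eq:Kv},
\[
K=-h\ip y{\Q P}+\bO(h^2\omega^2).
\]
The leading term has fiber mean zero, and $-\Delta_BP-PL=-PK$. This proves the second claim. By \eqref{eq:W} and $h\omega\le C$,
\[
L_0WP-WPL=(L_0W+W\Delta_B)P+W(-\Delta_BP-PL)=h\ip y{\Q P}+\bO(h^2\omega^2).
\]
Thus $F=\bP-WP$ satisfies $L_0F-FL=\bO(h^2\omega^2)$, and Lemma~\ref{lem:gap} proves the third claim.
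\end{proof}

We next use the local Weyl law with derivatives, due to H\"ormander~\cite{Hor} and Xu~\cite{Xu}; for $d=1$ it is elementary. Let $(v_i)$ be an orthonormal eigenbasis of the closed manifold $B$. In normal coordinates centered at $x$, and uniformly in $x$ and $\omega\ge1$,
\begin{equation}\label{eq:weyl}
\sum_{\lambda_{B_i}\le\omega^2}\partial^\alpha v_i(x)\,\partial^\beta v_i(x)=(2\pi)^{-d}\int_{|\xi|\le\omega}(\mathrm i\xi)^\alpha(-\mathrm i\xi)^\beta\,d\xi+O(\omega^{d+|\alpha|+|\beta|-1}).
\end{equation}
The following lemma transfers this law to the tube with the same remainder.

\begin{lemma}\label{lem:weyl}
Let $4\le\lambda_m\le\theta_0C_kh^{-2}$ and $u_i=P\phi_i$. For $|\alpha|,|\beta|\le2$, the sum $\sum_{i\le m}\partial^\alpha u_i(x)\,\partial^\beta u_i(x)$ equals the right side of \eqref{eq:weyl}, uniformly in small $h$.
\end{lemma}

\begin{proof}
Let $U=P|_{V_m}:V_m\to L^2(B)$. The operator $\K=UU^*$ has kernel $\sum_{i\le m}u_i(x)u_i(x')$. Let $\chi_-,\chi_0,\chi_+$ be the spectral projections of $\sqrt{-\Delta_B}$ onto $[0,\omega-1]$, $(\omega-1,\omega+1]$ and $(\omega+1,\infty)$. On $B$ we have $\D=1-\omega^{-2}\Delta_B$. Lemmas~\ref{lem:apriori} and~\ref{lem:exp}, and \eqref{eq:DK} with the gap $(\omega+1)^2-\omega^2$, give
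\begin{equation}\label{eq:high}
\|\D^sU\|\le C,\qquad \|\D^s\chi_+U\|\le Ch^2\omega\le Ch.
\end{equation}

Let $v$ be in the range of $\chi_-$, so that $\|v\|_{H^s}\le C\omega^s\|v\|_0$. By \eqref{eq:Kv}, \eqref{eq:W} and \eqref{eq:Kbound},
\[
\|L(1+W)v+(1+W)\Delta_Bv\|\le Ch^2\omega^2\|v\|_0,\qquad \|Wv\|\le Ch\|v\|_0.
\]
Let $\mathsf E$ be the orthogonal projection onto $V_m$. On $V_m^\perp$ we have $L\ge\omega^2$, so \eqref{eq:DK} gives $\|(1-\mathsf E)(1+W)\chi_-\|\le Ch^2\omega\le Ch$. Since $U^*v=\mathsf E(v/J)$ and $J=1+O(h)$, we obtain
\begin{equation}\label{eq:low}
\|(\K-1)\chi_-\|\le Ch.
\end{equation}

Put $\chi=\chi_-+\chi_0$. Then $\K=\chi_-+\chi_0\K\chi_0+R$, where
\[
R=\chi(\K-1)\chi_-+\chi_-(\K-1)\chi_0+\chi_+\K+\chi\K\chi_+.
\]
By \eqref{eq:high} and \eqref{eq:low}, $\|\D^sR\D^s\|\le Ch$. For large $s$, Sobolev's inequality gives $\|\D^{-s}\partial^\alpha\delta_x\|\le C\omega^{d/2+|\alpha|}$, where $\delta_x$ is the Dirac mass. So the differentiated kernel of $R$ is $O(h\omega^{d+|\alpha|+|\beta|})$. This is within the remainder, since $h\le C/\omega$.

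Subtracting \eqref{eq:weyl} at $\omega\pm1$ gives $\|\chi_0\partial^\alpha\delta_x\|^2\le C\omega^{d+2|\alpha|-1}$. As $\|\K\|\le C$, the term $\chi_0\K\chi_0$ is also within the remainder. Finally, apply \eqref{eq:weyl} to $\chi_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Applying \eqref{eq:sob} to $h^{-1}(\bP-WP)=\bO(h^3\omega^2)$, with $j=1$ and $l=0$, gives \eqref{eq:point}. By Lemma~\ref{lem:weyl},
\[
\sum_{i\le m}|\Q u_i(x)|^2=4(2\pi)^{-d}\omega^{d+4}\int_{|\xi|\le1}|\Pi_x(\xi,\xi)|^2d\xi+O(\omega^{d+3}).
\]
A closed submanifold has $\Pi\not\equiv0$. By \eqref{eq:minmax}, $\omega$ is large if $m_0$ is large and $h$ is small. Also $Dq$ is invertible near $y=0$. Hence $\sum_i\|Dq\,\Q u_i\|^2\ge c\omega^{d+4}$, and \eqref{eq:point} gives $\sum_i\|\nabla^\perp\phi_i\|^2\ge ch^4\omega^{d+4}$. Divide by $m\le C\omega^d$.
\end{proof}

\section{Proofs from Section~\ref{sec:angles}}\label{app:B}
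We write $\G^{\top\top}$, $\G^{\perp\top}$ and $\G^{\perp\perp}$ for the blocks of $\G_m$ with respect to $T_xB\oplus N_xB$.

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
Put $M=\sum_{i\le m}\nabla u_i\otimes\nabla u_i$ and $\mathcal C=\sum_{i\le m}\Q u_i\otimes\nabla u_i$. By \eqref{eq:grad} and Lemma~\ref{lem:exp}, $\nabla^\top=\nabla P+\bO(h\omega)$ componentwise. Together with \eqref{eq:point}, \eqref{eq:sob} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:blocks}
\G^{\top\top}=M+O(h\omega^{d+2}),\quad \G^{\perp\top}=h^2Dq\,\mathcal C+O(h^3\omega^{d+3}),\quad \G^{\perp\perp}=O(h^4\omega^{d+4}).
\end{equation}
These estimates do not require $m\ge m_0$. The main term of \eqref{eq:weyl} vanishes when $|\alpha|+|\beta|=3$. So Lemma~\ref{lem:weyl} gives, with $c_d>0$,
\begin{equation}\label{eq:MC}
M=c_d\,\omega^{d+2}I+O(\omega^{d+1}),\qquad \mathcal C=O(\omega^{d+2}).
\end{equation}
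For $m\ge m_0$ it follows that $\G^{\top\top}\ge c\omega^{d+2}I$. Since $h\omega\le C$, the other blocks are $O(h^2\omega^{d+2})$. By min--max, $\sigma_d^2\ge c\omega^{d+2}$ and $\sigma_{d+1}^2\le\|\G^{\perp\perp}\|$, which proves the bound on $\sigma_{d+1}/\sigma_d$.

A unit vector $e$ in the estimated space equals $\G_me'$ for some $e'$ with $|e'|\le\sigma_d^{-2}$. Its normal component therefore has length at most $(\|\G^{\perp\top}\|+\|\G^{\perp\perp}\|)\sigma_d^{-2}\le Ch^2$. The last assertion follows from $\lambda_m\le Cm^{2/d}$.
\end{proof}

Above the threshold we use a standard rescaling argument. Let $\Omega\subset\R^p$, $p=d+k$, be a half-space or a slab. Say that smooth bounded domains $\Omega_j$ converge to $\Omega$ if there are diffeomorphisms $\iota_j$ of $\R^p$, tending to the identity in $C^\infty_{\rm loc}$, such that $\iota_j^{-1}(\Omega_j)$ agrees with $\Omega$ on each fixed ball for large $j$.

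\begin{lemma}\label{lem:blow}
Let $\Omega_j\to\Omega$, with nonnegative Neumann Laplacians $L_j$ and $L_\Omega$. Let $e_j$ be the kernel of an orthogonal projection lying between $1_{[0,1)}(L_j)$ and $1_{[0,1]}(L_j)$. Then $e_j\circ(\iota_j\times\iota_j)$ converges in $C^\infty_{\rm loc}(\overline\Omega\times\overline\Omega)$ to the kernel of $1_{[0,1]}(L_\Omega)$.
\end{lemma}

\begin{proof}
If $f$ is a unit vector in the range of the projection, then each $L_j^lf$ satisfies the Neumann condition and has norm at most one. Local elliptic estimates bound all derivatives of $f$ up to the boundary. By duality, the kernels are bounded in $C^\infty_{\rm loc}$. It remains to identify their limit as distributions in the interior.

Let $g\in C_c^\infty(\Omega)$ and $s>0$. The functions $(L_j+s)^{-1}g$ are bounded in $H^1(\Omega_j)$. Any local weak limit of their pullbacks lies in $H^1(\Omega)$ and solves the weak Neumann problem, because test functions with bounded support are dense in $H^1(\Omega)$. Hence $\ip{(L_j+s)^{-1}g}g\to\ip{(L_\Omega+s)^{-1}g}g$ for all $s>0$. The spectral measures of $g$ therefore converge vaguely on $[0,\infty)$. The limit has no atoms, by separation of variables. So the masses of $[0,1)$ and of $[0,1]$ both converge to its mass on $[0,1]$. Polarization completes the proof.
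\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
It suffices to show that $\delta\to\pi/2$ along any sequence with $h\le h_0$ and $h\omega\to\infty$. Dilate the tube by $\omega$ about a boundary point $x+hy$, $|y|=1$. The boundary has uniformly bounded geometry at scale $h$, so after rigid motions the domains converge to $\{z_p>0\}$. By reflection, the limiting gradient matrix at height $t$ is diagonal. Up to the factor $(2\pi)^{-p}$, its first $p-1$ entries and its last entry are, respectively,
\[
\int_{|\xi|\le1}\xi_1^2(1+\cos2t\xi_p)\,d\xi\qquad\text{and}\qquad\int_{|\xi|\le1}\xi_p^2(1-\cos2t\xi_p)\,d\xi.
\]
The first minus the second is a positive multiple of
\[
\int_{-1}^1\Big((1-s^2)^{\frac{p-1}2}-\frac p{p+1}(1-s^2)^{\frac{p+1}2}\Big)\cos(2ts)\,ds=c_1t^{-\frac p2}\mathsf J_{\frac p2}(2t)-c_2t^{-\frac p2-1}\mathsf J_{\frac p2+1}(2t),
\]
where $c_1,c_2>0$ and $\mathsf J$ denotes the Bessel function. By the large-argument asymptotics of Bessel functions, this is negative for some $t>0$. Fix such a $t$. By Lemma~\ref{lem:blow}, the top eigenvector of $\G_m$ at $x+(h-t/\omega)y$ approaches $\pm y$, which is orthogonal to $T_xB$.
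\end{proof}

When $k=1$, choose a unit normal, so that $\M=B\times[-1,1]$ and $H$ and $\Q v$ are scalar. The next lemma holds on both sides of the threshold.

\begin{lemma}\label{lem:finite}
Let $k=1$ and $\tau^{-1}\le h\omega\le\tau$. There is a finite-dimensional space $Y\subset C^\infty[-1,1]$, independent of $h$ and $m$, such that $\Id=F_1+\bO(h^2)$ on $V_m$, where $F_1$ takes values in $C^\infty(B)\otimes Y$.
\end{lemma}

\begin{proof}
Let $\mu=\tau^2/\theta_0$. Let $\psi_j$ be the finitely many normalized Neumann eigenfunctions of $[-1,1]$ with eigenvalues $\mu_j<\mu$, and put $U_jf=P(\psi_jf)$. Since $K=\bO(h^{-1})$, Lemma~\ref{lem:gap} and projection onto $\psi_j$ give
\[
\bP_\mu=\bO(h),\qquad(-\Delta_B+h^{-2}\mu_j)U_j-U_jL=\bO(h^{-1}).
\]
Expanding the coefficients of $K$ as in \eqref{eq:Kv},
\[
-K=\sum_j\big(-h^{-1}HU_j\,\psi_j'+h\,\Q U_j\,y\psi_j\big)+\bO(1).
\]
Each of these finitely many terms has the form $b\,g(y)$, with $b=-h^{-1}HU_j$ or $b=h\Q U_j$. The commutators of $\Delta_B$ with $H$ and $\Q$ have orders at most one and three. Hence
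\[
(-\Delta_B+h^{-2}\mu_j)b-bL=\bO(h^{-2}).
\]
For each term, let $\widetilde g$ be the Neumann function in the range of $\bP_\mu$ that solves $-\widetilde g''-\mu_j\widetilde g=\bP_\mu g$. Then $F=h^2\sum b\,\widetilde g$ satisfies $L_0F-FL=-\bP_\mu K+\bO(1)$. Lemma~\ref{lem:gap} gives $\bP_\mu-F=\bO(h^2)$. Take $F_1=\sum_jU_j\psi_j+F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two observations. First, the projection onto the estimated space commutes with $\G_m$, and it is within $\delta(m,h)$ of the projection onto $T_xB$. So by Lemma~\ref{lem:apriori}, whenever $h\omega$ is bounded,
\begin{equation}\label{eq:cross}
\|\G^{\perp\top}\|\le2\|\G_m\|\,\delta(m,h)\le C\omega^{d+2}\delta(m,h).
\end{equation}
Second, for functions $f_i$ on $B$ and $T=\sum_idf_i\otimes df_i$,
\begin{equation}\label{eq:chris}
2\sum_i\nabla^2_{ab}f_i\,\nabla_cf_i=\nabla_aT_{bc}+\nabla_bT_{ac}-\nabla_cT_{ab}.
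\end{equation}

(i) Pair $\mathcal C$ with $\nabla^NH$ and integrate over $B$. Use \eqref{eq:chris} with $T=M$, subtract the parallel tensor $c_d\omega^{d+2}I$ under the derivatives, and integrate by parts. By \eqref{eq:MC},
\[
\int_B\ip{\mathcal C}{\nabla^NH}=c_d\,\omega^{d+2}\int_B|\nabla^NH|^2+O(\omega^{d+1}).
\]
Hence $\sup_B|\mathcal C|\ge c\omega^{d+2}$ for $m\ge m_0$. Evaluating \eqref{eq:blocks} at $y=0$ gives $\sup\|\G^{\perp\top}\|\ge h^2\omega^{d+2}(c-Ch\omega)$. If $mh^d$ is small enough, then $h\omega$ is small, and \eqref{eq:cross} proves (i).

(ii) A closed connected embedded hypersurface with constant mean curvature is a round sphere~\cite{Ale}. So $\nabla H\not\equiv0$. Suppose that $\delta(m,h)=o(h^2)$ along a sequence with $h\to0$ and $m\ge m_0$. By (i), the bound $m\le C\omega^d$, and Theorem~\ref{thm:fail}, we may assume that $h\omega$ has a limit in $(0,\infty)$.

Write $n=hy$, and put
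\[
\Gamma=h^{-2}\omega^{-d-2}\sum_{i\le m}\partial_n\phi_i\,\nabla^H\phi_i.
\]
By \eqref{eq:cross}, $\Gamma\to0$ uniformly. By Lemma~\ref{lem:finite} and \eqref{eq:sob}, each component of $\Gamma(x,\cdot)$ is the sum of a function in a fixed finite-dimensional space and a function uniformly bounded in $C^3[-1,1]$. The first summand is then bounded in $C^0$, and hence in $C^3$. By interpolation,
\begin{equation}\label{eq:C2}
\partial_y\Gamma\to0\quad\text{and}\quad\partial_y^2\Gamma\to0\quad\text{uniformly on }\M.
\end{equation}

The eigenvalue equation is $\partial_n^2\phi_i+\beta\,\partial_n\phi_i+\Delta_{(n)}\phi_i=-\lambda_i\phi_i$. Here $\beta=\partial_n\log J$ is bounded, and $\Delta_{(n)}=J^{-1}\dv(JA\nabla)$ is the Laplacian of the parallel hypersurface. At $n=h$, the function $\partial_n\phi_i$ and its tangential derivatives vanish. Differentiating the equation in $n$ therefore gives
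\[
\partial_n^3\phi_i+\beta\,\partial_n^2\phi_i=-\Q_h\phi_i\quad\text{at }n=h,\qquad \Q_h:=\partial_n\Delta_{(n)}\big|_{n=h}.
\]
By \eqref{eq:Kv}, the coefficients of $\Q_h$ converge smoothly to those of $\Q$. With $f_i=\phi_i|_{y=1}$, we obtain the exact identity
\begin{equation}\label{eq:exact}
(\partial_y^2\Gamma+h\beta\,\partial_y\Gamma)\big|_{y=1}=-\omega^{-d-2}\sum_{i\le m}(\Q_hf_i)\nabla f_i.
\end{equation}

Dilated by $\omega$ about any sequence of boundary points, the tubes converge after rigid motions to one fixed slab. At the boundary of the slab, the tangential block of the gradient matrix is scalar, by rotational symmetry. It is positive, because the constant transverse mode contributes. So Lemma~\ref{lem:blow} gives $\omega^{-d-2}\sum_i\nabla f_i\otimes\nabla f_i\to c'I$ uniformly on $B$, for a constant $c'>0$. By \eqref{eq:chris}, the second-order part of $\Q_h$ contributes a term to \eqref{eq:exact} that tends to zero in distributions. The right side of \eqref{eq:exact} therefore tends to $-c'\nabla H\ne0$ in distributions. This contradicts \eqref{eq:C2}.

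(iii) Let $B$ be a hypersurface other than a round sphere. Suppose that, for every ordered orthonormal eigenbasis $(v_i)$ of $B$,
\begin{equation}\label{eq:nondeg}
\sum_{i\le m}(\Q v_i)\nabla v_i\not\equiv0\qquad\text{for all }m\ge2.
\end{equation}
By (ii), it suffices to treat each of the finitely many $m<m_0$. Along any sequence $h\to0$, Lemmas~\ref{lem:apriori} and~\ref{lem:exp} and \eqref{eq:minmax} give a subsequence on which $u_1,\dots,u_m$ converge in $C^2$ to the first $m$ members of such a basis. Then \eqref{eq:blocks}, \eqref{eq:cross} and \eqref{eq:nondeg} show that $\liminf h^{-2}\delta(m,h)>0$.

It remains to give examples satisfying \eqref{eq:nondeg}. For a plane curve, the sum equals $\big(H\sum_{i\le m}(v_i')^2\big)'$. If this vanishes identically and $H$ has a zero, then $H\,(v_2')^2\equiv0$. Since $v_2'$ has finitely many zeros, $H\equiv0$, which is impossible for a closed curve.

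For general $d$, start with a closed hypersurface containing a flat open piece. By unique continuation, no nonzero eigenfunction with eigenvalue $\lambda_{B_2}$ is constant on an open set. So we can choose finitely many distinct points $x_l$ in the piece, and unit tangent vectors $e_l$, such that each of these eigenfunctions has $\partial_{e_l}v(x_l)\ne0$ for some $l$. Near each $x_l$, replace the piece by the graph of $t\ip{x-x_l}{e_l}^3$ times a cutoff equal to $1$ near $x_l$. As $t\to0$, normalized second eigenfunctions subconverge in $C^1$ to second eigenfunctions of the original hypersurface. The property of the points $x_l$ therefore persists for a small fixed $t>0$. At $x_l$ we now have $\Pi=0$ and $\nabla H=\pm6te_l$. The inner product of the sum in \eqref{eq:nondeg} with $\nabla H$ equals $\sum_{i\le m}\ip{\nabla v_i}{\nabla H}^2$ at $x_l$, and this is positive for some $l$.
\end{proof}

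\begin{proof}[Proof of Corollary~\ref{cor:open}]
Theorem~\ref{thm:angle} gives $\delta^*(h)\le Ch^2<\pi/4$. Apply Theorem~\ref{thm:fail} with $\eta=\pi/4$. Only indices with $h\sqrt{\lambda_m}<\tau$ can have $\delta(m,h)<\pi/4$, and Lemma~\ref{lem:apriori} shows that they satisfy $m\le Ch^{-d}$. So the infimum is attained in this range. The last statement combines Theorems~\ref{thm:angle} and~\ref{thm:lower}(iii).
\end{proof}

\end{document}
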